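# The Pure Greedy Algorithm for an orthonormal basis with finitely many added elements

Claude

*Autonomous unpublished manuscript*

Lower estimates are proved for the Pure Greedy Algorithm when the dictionary consists of an orthonormal basis and $k$ further elements. One added element can make the error decrease more slowly than $m^{-1/2}$ by a power of $m$. As $k\to\infty$, the worst exponent tends to $0.182\ldots$, the worst exponent over all dictionaries.

## 1. Introduction

The simplest way to produce a redundant system is to adjoin a few functions to an orthonormal basis. In this note we ask how much this can slow down greedy approximation. We shall show that, in the limit, it does as much harm as passing to an arbitrary dictionary.

Let $H$ be a real Hilbert space with orthonormal basis $\{h_j\}_{j=1}^\infty$, and let $\mathcal B:=\{\pm h_j\}$. A *dictionary* $\mathcal D$ is a symmetric set of unit vectors. The class $\mathcal A_1(\mathcal D)$ consists of the multiples of elements of its closed convex hull. We write
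$$\|f\|_*:=\sup_{e\in\mathcal D}|\langle f,e\rangle|.$$

**Pure Greedy Algorithm.** Put $f_0:=f$. Given $f_m$, *select* $e\in\mathcal D$ with $|\langle f_m,e\rangle|=\|f_m\|_*$, and put $f_{m+1}:=f_m-qe$, where $q:=\langle f_m,e\rangle$.

We call $q$ the *coefficient* of the step. It satisfies
$$\|f_{m+1}\|^2=\|f_m\|^2-q^2.\tag{1.1}$$

### 1.1. *General dictionaries*

For $f\in\mathcal A_1(\mathcal D)$, DeVore and Temlyakov [1] proved that $\|f_m\|=O(m^{-1/6})$. Konyagin and Temlyakov [3] raised the exponent to $11/62$. Sil'nichenko [7] raised it to
$$\alpha_*:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,$$
where $\gamma=1.152\ldots$ solves
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.\tag{1.2}$$
Lower estimates with the exponents $0.27$ and $0.1898$ were given by Livshitz and Temlyakov [6] and by Livshits [4]. Klusowski and Siegel [2] obtained every exponent larger than $\alpha_*$. These constructions build a new nonorthogonal dictionary element for each step of the algorithm.

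For dictionaries close to a basis, Livshits [5] proved the rate $m^{-1/2}$ when the cumulative coherence is less than $1/3$. He also states that finite cumulative coherence is not enough.

### 1.2. *Finitely many added elements*

Theorem 4.1 of [1] gives a dictionary $\mathcal B\cup\{\pm g\}$ for which $f=h_1+h_2$ has errors of order $m^{-1/2}$. This is still the rate that $\mathcal B$ itself guarantees on $\mathcal A_1(\mathcal B)$. It is natural to ask whether anything worse can happen for dictionaries
$$\mathcal D=\mathcal B\cup\{\pm g_1,\dots,\pm g_k\}.\tag{1.3}$$
Let $\alpha_k$ be the supremum of those $\alpha$ for which $\|f_m\|=O(m^{-\alpha})$ for every dictionary (1.3), every $f\in\mathcal A_1(\mathcal D)$, and every way of resolving ties. Then $1/2=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_*$.

Our first result shows that $\alpha_1<1/2$.

**Theorem 1.1**
Let $g:=a(h_1+h_2)+10^{-4}\sum_{j\ge3}j^{-0.98}h_j$, with $a>0$ chosen so that $\|g\|=1$. For $\mathcal D=\mathcal B\cup\{\pm g\}$ and $f=h_1+h_2$, however ties are resolved,
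$$\|f_m\|\ge c\,m^{-0.483},\qquad m\ge1,$$
with an absolute constant $c>0$.

Our main result says that the lower estimate of [2] holds within the class (1.3).

**Theorem 1.2**
For each $\alpha>\alpha_*$ there are a dictionary (1.3), a finite linear combination $f$ of its elements, and $c>0$ such that
$$\|f_m\|\ge c\,m^{-\alpha},\qquad m\ge1,$$
when ties are resolved by a fixed ordering of $\mathcal D$. Consequently, $\lim_{k\to\infty}\alpha_k=\alpha_*$.

The lower estimate does not use the results of [2]. We do borrow from [2,4,6] the idea of defining later dictionary elements from the current residual. We do not know the value of any $\alpha_k$ with $k\ge1$.

Theorem 1.1 is proved in section 2. Section 3 contains two lemmas, section 4 constructs the dictionary for theorem 1.2, and section 5 follows the algorithm on it.

## 2. Proof of theorem 1.1

Write $s:=10^{-4}$, $g_j:=\langle g,h_j\rangle$ and $f_m(j):=\langle f_m,h_j\rangle$. Let $-c_m$ be the total coefficient given to $g$ in the first $m$ steps. Then $f_m(j)=c_mg_j$ if $j\ge3$ and $h_j$ has not been selected. We shall show that $c_m$ changes very slowly.

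Since $2a>1$, the first step selects $g$. It gives $c_1=-2a$, $f_1(1)=f_1(2)=1-2a^2<s^2$, and $\|f_1\|_*\le s$. Let $m_i$ be the first $m\ge1$ with $\|f_m\|_*\le2^{-i}s$. It is finite by (1.1). We claim that
$$|c_m-c_{m_i}|\le0.002\,|c_{m_i}|,\qquad m_i\le m\le m_{i+1}.\tag{2.1}$$

Assume this for all smaller $i$. Put $c:=|c_{m_i}|$ and $\lambda:=2^{-i-1}s$, and define $N$ by $N^{0.98}=cs/\lambda$. Since $c>0.998^i$, we have $\lambda<cs/2$ and $N>2$.

If $m_l\le m<m_{l+1}$ with $l<i$, then $|c_m|\le2^{i-l}c$ and $\|f_m\|_*>2^{i-l}\lambda$. Hence no $h_j$ with $j>N$ is selected in the first $m_i$ steps.

Suppose that (2.1) first fails at $m$, and put $\Delta:=|c_m-c_{m_i}|$. Define
$$W_j:=f_m(j)^2-f_{m_i}(j)^2+\sum q^2,$$
where the sum is over the steps between $m_i$ and $m$ which select $h_j$. By (1.1), $\sum_jW_j\le0$.

The first of these coefficients, or $f_m(j)$ if there is none, is within $\Delta g_j$ of $f_{m_i}(j)$. Therefore
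$$W_j\ge-2|f_{m_i}(j)|\,\Delta g_j.\tag{2.2}$$
Also $|f_{m_i}(j)|\le2\lambda$, each $|q|>\lambda$, and $\sum|q|\ge\Delta g_j-2\lambda-|f_m(j)|$. Since $y^2-\lambda|y|\ge-\lambda^2/4$, we get
$$W_j\ge\lambda\Delta g_j-6.25\lambda^2.\tag{2.3}$$

Let $N':=0.9^{50}N<0.0052N$. We use (2.3) for $j\le\max(2,N')$ and (2.2) for the other $j$. The sum $G(y):=\sum_{3\le j\le y}g_j$ lies between $50sy^{0.02}-52s$ and $50sy^{0.02}$. Moreover, $c\sum_{j>N}g_j^2\le2\lambda sN^{0.02}$ and $\lambda N=csN^{0.02}$. Thus
$$\begin{aligned}
\lambda^{-1}\sum_jW_j&\ge\Delta\big(2a+5G(N')-4G(N)-4sN^{0.02}\big)-6.25\lambda(N'+2)\\
&\ge\big[\Delta(2a-260s)-12.5\lambda\big]+sN^{0.02}\big[21\Delta-0.033c\big].
\end{aligned}$$
Both brackets are positive because $\Delta>0.002c$. This contradiction proves (2.1).

Now let $m_i\le m<m_{i+1}$. Each $h_j$ with $3\le j\le1.996^i$ has been selected by time $m_i$, since $|c_{m_i}|g_j>2^{-i}s$. Hence $m+3\ge1.996^i$, and $|c_m|\ge0.998^i\ge(m+3)^{-0.003}$. At most $m$ basis vectors have been selected, so
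$$\|f_m\|^2\ge c_m^2\sum_{j>m+2}g_j^2\ge c'm^{-0.966}.\qquad\square$$

## 3. Two lemmas

The first lemma supplies the correlations between residuals at different times. The function $\psi_0$ in its proof comes from requiring equality in the estimates behind the upper bound of [7].

**Lemma 3.1**
Let $\alpha_*<\alpha<1/2$. There are numbers $0<\theta<\beta<3/4$ with $\theta=2\alpha\beta$, a number $0<\varepsilon<1$, and an even positive definite function $\psi\in C_c^\infty(\mathbb R)$ such that $\psi(0)=1$,
$$A:=\frac{\theta^2-\psi''(0)}{\theta}\ge20,$$
and
$$|\psi'(u)+\theta\psi(u)|\le2\theta(1-\varepsilon)e^{-\beta u},\qquad u\in\mathbb R.\tag{3.1}$$

*Proof*
Put $\theta_0:=\gamma/(2+2\gamma)$ and $\beta:=1-\theta_0$, so that $\theta_0=2\alpha_*\beta$. Define $u_0$ by $e^{2\beta u_0}=1+\gamma$. Let $\psi_0$ be the even function with
$$\psi_0(u):=\begin{cases}(1+\gamma)e^{\theta_0u}-\gamma e^{\beta u},&0\le u\le u_0,\\ \gamma e^{-\beta u},&u>u_0.\end{cases}$$
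Equation (1.2) says exactly that $\psi_0$ is continuous at $u_0$. On the two intervals, respectively,
$$\theta_0\psi_0-\psi_0'=\begin{cases}2\theta_0e^{\beta u},\\ \gamma e^{-\beta u},\end{cases}\qquad
\theta_0\psi_0+\psi_0'=\begin{cases}-\gamma(e^{\beta u}-e^{\theta_0u}),\\ -2\theta_0e^{-\beta u}.\end{cases}$$
The first pair agree at $u_0$, so $\psi_0'$ is continuous there. Since $e^{\beta u}(e^{\beta u}-e^{\theta_0u})$ increases for $u>0$, these formulas give $|\psi_0'+\theta_0\psi_0|\le2\theta_0e^{-\beta u}$ for all $u\ne0$.

As a distribution, $(\theta_0^2\psi_0-\psi_0'')/(2\theta_0)$ is the unit mass at $0$ plus the function equal to $e^{\beta|u|}$ for $|u|<u_0$ and to $-e^{-\beta|u|}$ elsewhere. Hence $(\theta_0^2+\omega^2)(\beta^2+\omega^2)\widehat\psi_0(\omega)/(2\theta_0)$ equals
$$\omega^2-(2\beta-\beta^2)+4\beta\sinh(\beta u_0)\cos\omega u_0+4\omega\cosh(\beta u_0)\sin\omega u_0.$$
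Here $u_0<0.53$, $2\beta-\beta^2<0.93$, $1.1<4\beta\sinh\beta u_0<1.2$, and $4\cosh\beta u_0<4.31$.

For $|\omega|\le5$ the last term is nonnegative, and the others add up to at least $0.17+0.8\omega^2$. For $|\omega|\ge5$ the expression is at least $\omega^2-4.31|\omega|-2.13>0$. So $\psi_0$ is positive definite. In particular $|\psi_0|\le1$, whence $|\psi_0(u)|\le1.5e^{-\beta|u|}$.

With $\theta:=2\alpha\beta>\theta_0$ we obtain
$$|\psi_0'+\theta\psi_0|\le\big(2\theta_0+1.5(\theta-\theta_0)\big)e^{-\beta u},$$
and the constant is less than $2\theta$.

Take an even, nonnegative, positive definite function in $C_c^\infty$. Convolve $\psi_0$ with a narrow dilate of it, multiply by a wide dilate, and normalize at $0$. This preserves positive definiteness and changes the last constant as little as we please. Finally, $-\psi''(0)\to\infty$ as the first dilate narrows, because of the point mass in $-\psi_0''$. $\square$

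The second lemma concerns numerical sequences. It describes $N$ numbers, the largest of which is repeatedly taken away and shared equally among all $N$.

Let $N$ be even, let $j_0,j_1,\ldots\in\{1,\dots,N\}$, and let $q_0,q_1,\ldots\ge0$. Put $S_i:=N^{-1}\sum_{l<i}q_l$ and
$$y_i(j):=S_i-S_l,\quad\text{where $l$ is the last index less than $i$ with }j_l=j.\tag{3.2}$$
Once every $j$ has occurred, let $Y_i$ and $\bar y_i$ be the maximum and the mean of $y_i(j)$ over $j$.

**Lemma 3.2**
Suppose that every $j$ occurs before the index $i_0$. Then $Y_i\ge S_i-S_{i-N}$ for $i\ge i_0$.

Suppose in addition that $I\ge i_0+2N$, that $q_i\le B$ for $i_0\le i<i_0+2N$, and that
$$y_i(j_i)\ge Y_i-\delta,\qquad|q_i-Y_i|\le\delta,\qquad i_0\le i<I.$$
Then, with an absolute constant $C$,
$$\Big|Y_I-\frac{2N}{N+1}\bar y_I\Big|\le C\big(\delta+B(3/4)^{(I-i_0)/N}\big).$$

*Proof*
Fewer than $l$ values of $j$ occur among the last $l-1$ indices. So the $l$-th smallest of the $y_i(j)$ is at least $S_i-S_{i-l}$. The case $l=N$ is the first assertion.

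For $i_0+N\le i\le I$, this $l$-th smallest number is also at most $S_i-S_{i-l}+\delta$. That is clear if $j_{i-l},\dots,j_{i-1}$ are distinct. Otherwise $j_a=j_b$ with $i-l\le a<b<i$. Then $Y_b\le S_b-S_a+\delta$, and so $Y_i\le S_i-S_a+\delta$.

Thus, for $i_0+N\le i<I$, the number $q_i$ is within $2\delta$ of the mean of its $N$ predecessors. Take $N$ consecutive terms starting at or after $i_0$. Each of the next $N$ terms is within $6\delta$ of a convex combination of them, in which each of the last $N/2$ has weight at least $1/(2N)$. So if the first string has oscillation $\omega$, the next has oscillation at most $3\omega/4+12\delta$.

It follows that the $l$-th smallest $y_I(j)$ is $lq_{I-1}/N$, up to an error of the stated size. We take $l=N$, and then average over $l$. $\square$

## 4. Construction of the dictionary

The basis will be divided into finite blocks. The added vectors and the early blocks will have the following net effect: whatever is removed from one vector of a later block is shared among all vectors of that block. The algorithm then runs through the block many times, as in lemma 3.2, and the largest inner product in the block is about twice the mean. Each block starts the next one by spreading out its inner products. A later block makes them nearly equal again.

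Fix $\alpha_*<\alpha<1/2$ and the objects of lemma 3.1. We choose $\tau>0$ small, then $\eta>0$ small depending on $\tau$, and then $M$ large. Let $K$ be the least even integer exceeding $(\log M)^2$, and put $k:=2K^2$.

Constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha$. Those in $O_\tau(\cdot)$ may also depend on $\tau$. Thus a term $O_\tau(\eta)$ may be assumed smaller than $\tau^2$. The sign $\lesssim$ allows a factor $O_\tau(1)$ times a fixed power of $K$, and $o(\cdot)$ refers to $M\to\infty$. All estimates are uniform in the indices and in the controls introduced below.

For $n>-k$, let $N_n$ be the multiple of $K$ nearest to $Me^{2\beta\tau(n+k)}$, and put
$$a_n:=e^{-\theta\tau n},\qquad\lambda_n:=a_nM^{-1}e^{-\beta\tau(n+k)}.$$
Then $a_n^2\asymp MN_n\lambda_n^2$, and $N_{n-K}/N_n$ is smaller than any fixed power of $1/M$.

For $n\ge1$, let $\Phi_n$ be the space of vectors in $\mathbb R^{N_n}$ with sum zero. Let $\varphi_{n,j}$ be the projection of the $j$-th unit vector onto $\Phi_n$. Divide $\{1,\dots,N_n\}$ into $K$ equal intervals. Let $\Phi_n^0\subset\Phi_n$ consist of the vectors constant on each interval, and let $\pi_{n,i}$, $1\le i<K$, be an orthonormal basis for it. On $\Phi_n^0$ we have $\|v\|_\infty\le(K/N_n)^{1/2}\|v\|$.

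Up to an isometry, we may take
$$H=\overline{\operatorname{span}}\{z_n:n>-k\}\oplus\bigoplus_{n\ge1}\Phi_n,$$
with the $z_n$ orthonormal. **The added elements are $z_{1-k},\dots,z_0$.** Let $X_n$ be the span of the $z_m$ and $\Phi^0_m$ with $m\le n$.

### 4.1. *The path of the residuals*

By the Fejér–Riesz theorem, there is a real polynomial $p(w)=\sum_{i=0}^Tp_iw^i$, without zeros in $|w|<1$, such that $\sum_ip_ip_{i+n}=\psi(n\tau)$. Here $T\asymp1/\tau$. Let $Lz_n:=z_{n-1}$, with $z_{-k}:=0$, and put
$$x_n:=a_n\,p(L)z_n,\qquad\Delta_n:=x_{n-1}-x_n.$$
Then $\langle x_l,x_n\rangle=a_la_n\psi((l-n)\tau)$ for $l,n\ge0$.

The basis will depend on *controls* $\xi_n,\zeta_n$, $n\ge1$. For now they are arbitrary, subject to
$$\xi_n\in\operatorname{span}\{z_m:n-K<m<n\},\quad\|\xi_n\|\le\eta a_n,\qquad\zeta_n\in\Phi^0_{n-2},\quad\|\zeta_n\|_\infty\le\lambda_n,\tag{4.1}$$
with $\zeta_1=\zeta_2=0$. Define
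$$Q_n:=2\langle x_n,\Delta_n+\xi_n\rangle/\lambda_n,\qquad d_n:=(\Delta_n+\xi_n)/Q_n.$$

With $u=(l-n)\tau$, Taylor's formula gives
$$\langle x_l,\Delta_n\rangle=a_la_n\tau\big(\psi'(u)+\theta\psi(u)+O(\tau)\big).$$
For $|l-n|\le4$ it also gives $\langle\Delta_l,\Delta_n\rangle=a_n^2\tau^2(\theta A+O(\tau))$. Hence $Q_n\asymp\tau MN_n\lambda_n$ and $\|d_n\|=O(\lambda_n/a_n)$. The presence of $\xi_n$ changes $d_n$ by $O(\eta\lambda_n/(\tau a_n))$. Using (3.1) and $\lambda_na_l/a_n=\lambda_le^{\beta u}$, we obtain
$$\langle x_n,d_n\rangle=\lambda_n/2,\qquad\langle\Delta_l,d_n\rangle=\lambda_n\big(A\tau/2+O(\tau^2)\big),\quad|l-n|\le4,\tag{4.2}$$
$$|\langle x_l,d_n\rangle|\le(1-\varepsilon+O(\tau))\lambda_l,\qquad n\ge l-T-2.\tag{4.3}$$
Writing $x_n=x_{n+1}+\Delta_{n+1}$, we find also
$$\langle x_n,d_{n+1}\rangle=\lambda_n\big(1-b/2+O(\eta)\big).\tag{4.4}$$
Here $b$ is the number which makes (4.4) exact when $\xi_{n+1}=0$. It does not depend on $n$, and
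$$b=1-(A-\theta-\beta)\tau+O(\tau^2)\le1-\tau.$$

Let $\sigma_{n+1}$ be the projection onto $\Phi_{n+1}^0$ of the vector $j\mapsto b\lambda_n(1/2-j/N_{n+1})$. It differs from that vector by $o(\lambda_n)$ in each entry. Put
$$v_n:=(\zeta_n-\sigma_{n+1})/Q_n.$$
The entries of $v_n$ are $O_\tau(1/(MN_n))$.

### 4.2. *The basis*

Let $\nu:=M^{-3/5}$, and let $W$ be the linear map with $W\pi_{n,i}:=z_{n-2iK}$. It is an isometry on the sum of any $2K$ consecutive spaces $\Phi_n^0$. Define
$$\tilde\pi_{n,i}:=\pi_{n,i}+\nu W\pi_{n,i},\qquad\tilde u_n:=z_{n-k}+N_n^{1/2}\big(d_n+v_n-\nu^{-1}Wv_n\big).\tag{4.5}$$
Their *leading terms* $\pi_{n,i}$ and $z_{n-k}$ form an orthonormal basis for the closure $X$ of $\bigcup X_n$.

Let $I+U$ take each leading term to the corresponding vector (4.5). The matrix of $U$ has $O(K)$ nonzero entries in each row and column, and
$$\|U\|\lesssim M^{-2/5},\qquad\|U^*\pi_{n,i}\|\lesssim M^{-1}.\tag{4.6}$$
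So the vectors (4.5) are a Riesz basis for $X$. List them in the order $\tilde\pi_{1,\cdot},\tilde\pi_{2,\cdot},\tilde u_1,\tilde\pi_{3,\cdot},\tilde u_2,\dots$. The Gram–Schmidt process turns $\tilde\pi_{n,i},\tilde u_n$ into an orthonormal basis $u_{n,i},u_n$ for $X$.

*Block $n$* consists of the vectors
$$e_{n,j}:=\varphi_{n,j}+N_n^{-1/2}u_n+\sum_i\pi_{n,i}(j)(u_{n,i}-\pi_{n,i}),\qquad1\le j\le N_n.$$
They are the images of the unit vectors of $\mathbb R^{N_n}$ under an isometry, which sends the normalized constant to $u_n$, sends $\pi_{n,i}$ to $u_{n,i}$, and fixes $\Phi_n\ominus\Phi_n^0$. The blocks therefore make up an orthonormal basis for $H$. We put
$$\mathcal D:=\{\pm e_{n,j}\}\cup\{\pm z_{1-k},\dots,\pm z_0\}.$$
Block $n$ depends only on the controls of index at most $n$.

**Lemma 4.1**
We have
$$e_{n,j}=\varphi_{n,j}+d_n+v_n+N_n^{-1/2}(w_{n,j}+r_{n,j}),\tag{4.7}$$
where $w_{n,j}\in X_{n-K}$, $r_{n,j}\in X_n+\Phi^0_{n+1}$, $\|w_{n,j}\|\lesssim1$ and $\|r_{n,j}\|\lesssim M^{-6/5}$.

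*Proof*
Let $y$ be $\tilde u_n$ or $\tilde\pi_{n,i}$. Let $\Pi$ be the projector onto the span of the leading terms of its predecessors, and put $\Gamma:=U+U^*+U^*U$. The projection of $y$ onto the span of its predecessors is $(I+U)c$, where $c=\Pi c$ and $c+\Pi\Gamma c$ is the vector of inner products of $y$ with these predecessors. Hence $\|c\|\lesssim M^{-2/5}$.

Call an index $m$ *near* if $n-K<m\le n+1$. If $\pi=\pi_{m,i'}$ with $m$ near, then $W\pi=z_l$ with $n-k<l\le n-K$. Thus $\Pi U\pi=0$, and (4.6) gives
$$\|\Pi\Gamma\pi\|\lesssim M^{-1}.\tag{4.8}$$

The vector $y$ is orthogonal to each predecessor $\tilde\pi_{m,i'}$ with $m$ near. For $y=\tilde u_n$, this holds because $\langle v_n,\pi\rangle=\langle Wv_n,W\pi\rangle$. So (4.6) and (4.8) show that the coordinate of $(I+U)c$ along $\pi$ is $\lesssim M^{-7/5}$.

For a predecessor $\tilde u_m$ with $m$ near, we have $|\langle y,\tilde u_m\rangle|\lesssim M^{-4/5}$. The corresponding coordinate of $c$ is therefore $\lesssim M^{-4/5}$. Only these predecessors have components along the $z_l$ with $l$ near, and those components are $O(M^{-1/2})$. So the coordinates of $(I+U)c$ along these $z_l$ are $\lesssim M^{-13/10}$.

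The normalizing factor differs from $1$ by $\lesssim M^{-4/5}$ for $y=\tilde u_n$. For $y=\tilde\pi_{n,i}$ it differs by $\lesssim M^{-6/5}$, because (4.8) then gives $\|c\|\lesssim M^{-1}$. Thus, modulo $X_{n-K}$, both $u_n-N_n^{1/2}(d_n+v_n)$ and $u_{n,i}-\pi_{n,i}$ have norm $\lesssim M^{-6/5}$. All the vectors involved lie in $X_n+\Phi^0_{n+1}$, and $|\pi_{n,i}(j)|\lesssim N_n^{-1/2}$. $\square$

**Lemma 4.2**
Each element of $X_n$ is a finite linear combination of elements of $\mathcal D$. For every $h\in H$,
$$|\langle h,z_n\rangle|=O_\tau\big((MN_n)^{1/2}\|h\|_*\big),$$
and the component of $h$ in $\Phi_n$ has norm $\lesssim N_n^{1/2}\|h\|_*$. In particular,
$$N_n^{-1/2}|\langle h,w_{n,j}\rangle|\le M^{-2}\|h\|_*.\tag{4.9}$$

*Proof*
The vectors (4.5) lie in the span of the blocks $1,\dots,n+1$. Since $p(0)\ne0$, they can be solved successively for $\pi_{n,i}$ and $z_n$. This proves the first statement.

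Let $\|h\|_*=1$. These blocks contain $O_\tau(N_n)$ vectors, so $h$ has inner products $O_\tau(N_n^{1/2})$ with the vectors (4.5). Put $B_n:=\max_{m\le n}N_m^{-1/2}|\langle h,z_m\rangle|$. In $\tilde u_n$, write
$$v_n-\nu^{-1}Wv_n=(v_n+\nu Wv_n)-(\nu+\nu^{-1})Wv_n.$$
The first term on the right is a combination of the $\tilde\pi$. The second term, and $z_{n-k}$, involve only $z_l$ with $l\le n-K$. It follows that $|\langle h,d_n\rangle|\le O_\tau(1)+M^{-1}B_n$.

We have $\Delta_n=a_n\tilde p(L)z_n$, where $\tilde p(w):=(e^{\theta\tau}w-1)p(w)$. Also $|\langle h,\xi_n\rangle|=O_\tau(\eta a_nN_n^{1/2}B_n)$. Therefore
$$N_n^{-1/2}|\langle h,\tilde p(L)z_n\rangle|=O_\tau(M^{1/2}+\eta B_n).$$
This also holds for $n\le0$, since then $z_n\in\mathcal D$.

Because $\theta<\beta$, the Taylor series of $1/\tilde p$ converges absolutely at $e^{-\beta\tau}$. Inverting $\tilde p(L)$ gives $B_n=O_\tau(M^{1/2}+\eta B_n)$. As $\eta$ is small, $B_n=O_\tau(M^{1/2})$.

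Now (4.5) gives $|\langle h,\pi_{n,i}\rangle|=O_\tau(N_n^{1/2})$. The space $\Phi_n\ominus\Phi_n^0$ lies in the span of block $n$, so the component of $h$ in it has norm at most $N_n^{1/2}$. Finally, (4.9) follows from the smallness of $N_{n-K}/N_n$. $\square$

## 5. Proof of theorem 1.2

Put $n_0:=2K$, let the controls of index at most $n_0$ be zero, and take
$$f:=x_{n_0}+\sigma_{n_0+1}.$$
By lemma 4.2, $f$ is a finite linear combination of elements of $\mathcal D$. We resolve ties by a fixed ordering of the labels of these elements.

We divide the algorithm into *stages* $n\ge n_0$. Stage $n$ runs from time $t_n$ to time $t_{n+1}$, with $t_{n_0}:=0$. For $m>n_0$, let $Q_mP_m$ be the sum of the coefficients given so far to block $m$ in stages $m-1$ and $m$. Put $P_{n_0}:=1$, and $P_m:=0$ for $m<n_0$. Stage $n$ ends just before the step which would make $P_{n+1}\ge1/2$.

At a time $t$ of stage $n$, let $F_m$ be the component of $f_t$ in $\Phi_m$, and put
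$$x=x(t):=x_{n-1}-P_n\Delta_n-P_{n+1}\Delta_{n+1}.$$
The blocks $m\ge n-T-2$ are called *recent*. The other blocks and the added elements are called *old*.

At time $t_n$ we choose the controls of index $n+1$:

- $\zeta_{n+1}$ is the projection of $F_{n-1}$ onto $\Phi^0_{n-1}$.
- If $n$ is even, $8\xi_{n+1}$ is the projection of $f_{t_n}-x(t_n)$ onto $\operatorname{span}\{z_l:n+1-K<l\le n\}$. If $n$ is odd, $\xi_{n+1}:=0$.

We shall see that, whatever the later controls (4.1) are, no block beyond the $n$-th is selected in the first $t_n+1$ steps. These steps therefore do not depend on the later controls, and the definition is legitimate.

Number the selections from block $m$ in stages $m-1$ and $m$ by $i=0,1,\dots$. Let $e_{m,j_i}$ be the vectors and $q_i$ the coefficients. *Round $l$* of the block runs from selection $lN_m$ up to selection $(l+1)N_m$. After stage $m>n_0$, we shall declare $O_\tau(\eta)N_m$ vectors of block $m$ to be *exceptional*.

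We prove the following assertions about stage $n$ by induction on time.

**(i)** All coefficients have absolute value at least $(1-\tau)\lambda_n$. The only recent vectors selected are vectors of blocks $n+1$ and $n$ (if $n>n_0$), with positive coefficients, and exceptional vectors of earlier blocks. Each recent exceptional vector is selected at most once in the stage. The coefficients of recent vectors are $O(\lambda_n)$.

**(ii)** We have $P_n\le1+C_1\eta$, where $C_1$ depends only on $\alpha$. Block $n+1$ is selected only when $P_n\ge1-C_1\eta$. Once it has been selected $N_{n+1}$ times, block $n$ is not selected again in the stage.

**(iii)** With $N=N_{n+1}$, the first $N$ selections from block $n+1$ are distinct. They satisfy $j_i=i+O(\eta N)$ and
$$1+(1-b)i/N-O(\eta)\le q_i/\lambda_n\le3.$$

**(iv)** We have $\|f_t-x\|\le2\eta a_n$. For even $n$, $\|f_{t_n}-x(t_n)\|\le\eta a_n$. The squares of the coefficients of old vectors in the stage add up to at most $3\eta^2a_n^2$.

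Assume these up to a time $t$ of stage $n$. We verify (i)–(iii) for the next selection, and then (iv). The terms $O(\eta)$ used to determine $C_1$ will not involve the constants in (i)–(iii). We rescale so that $\lambda_n=1$. Then $a_n^2\asymp MN_n$ and $Q_n\asymp\tau MN_n$.

*The first step: inner products.* For a recent block $m$, define the *values*
$$V_m(j):=\langle f_t,e_{m,j}-N_m^{-1/2}w_{m,j}\rangle.$$
By (4.9), they differ from the true inner products by at most $M^{-2}\|f_t\|_*$. So, up to factors $1+O(M^{-2})$, the number $\|f_t\|_*$ is at least every $|V_m(j)|$. To the same accuracy, a selected recent vector has the largest $|V_m(j)|$, and its coefficient equals its value.

From (4.7) and (iv),
$$V_m(j)=F_m(j)+\langle x,d_m\rangle+O(\eta).\tag{5.1}$$
We have $F_m=0$ for $m>n+2$. For the other recent $m$, in each entry,
$$F_m=P_{m-1}\sigma_m-P_{m+2}\zeta_{m+2}-\sum q\,\varphi_{m,j}+O(\eta),\tag{5.2}$$
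where the sum is over all selections from block $m$ so far.

To see this, use (4.7). The $w$-terms have no component in $\Phi_m$. The $r$-terms contribute $\lesssim M^{-1/5}$ to each entry, and exceptional vectors of other blocks contribute $o(1)$. The only old block with a component in $\Phi_m$ is block $m-1$, when $m=n-T-2$. By (i) and (iv), the absolute values of the old coefficients add up to $O(\eta^2MN_n)$, so this block contributes $O_\tau(\eta^2)$.

*The second step: a working block.* Block $m$ is *working* from its first selection until block $m+1$ has been selected $N_{m+1}$ times. Let $m\in\{n,n+1\}$ be working. Put $N:=N_m$ and $\rho:=1-N\|d_m+v_m\|^2=1-o(1)$. Define $S_i$ and $y_i(j)$ as in (3.2), from the numbers $\rho q_i$.

We claim that after $i$ selections from the block, for each $j$ already selected,
$$|V_m(j)-y_i(j)|\le\sum\delta_l.\tag{5.3}$$
The sum is over the rounds from the last selection of $j$ to the present, and the numbers $\delta_l\ge M^{-2}$ satisfy
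$$\delta_0=O_\tau(\eta),\qquad\sum_{l\ge1}\delta_l\le\eta.\tag{5.4}$$

Write
$$V_m(j)=\langle f_t,\varphi_{m,j}+d_m+v_m\rangle+N^{-1/2}\langle f_t,r_{m,j}\rangle.\tag{5.5}$$
If a round begins at time $s$, then $\|f_s\|_*=O(1)$. During that round,
$$\|f_s-f_t\|^2\le2\langle f_s,f_s-f_t\rangle\le2\|f_s\|_*\sum|q|=O\Big(\sum q^2\Big),$$
the sums being over all steps between $s$ and $t$. There are $O(M)$ rounds, and over all of them $\sum q^2=O(MN)$ by (1.1). By the Cauchy–Schwarz inequality, the oscillations of the last term of (5.5) in the separate rounds add up to $\lesssim M^{-1/5}$.

Consider the first term of (5.5). By (4.7), selecting $e_{m,j'}$ with coefficient $q$ adds $\rho q/N+o(1/(MN))$ to it, and also subtracts $q$ if $j'=j$.

Any other step changes this term by $O_\tau(|q|/(MN))$. For the parts $\varphi_{m,j}$ and $v_m$, this follows directly from (4.7). For $d_m$, note that
$$|\langle\Delta_m+\xi_m,z_l\rangle|=O_\tau\big((MN_l)^{1/2}\big)\quad\text{for all }l.$$
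This follows from $\|\Delta_m+\xi_m\|=O(a_m)$ if $l\ge m-T-2$, and from lemma 4.2 applied to $f_{t_{m-1}}$ otherwise. By (4.7), $\Delta_m+\xi_m$ then has inner product $O_\tau(1)$ with every basis vector. It is orthogonal to the added elements. Dividing by $Q_m$ gives the bound.

It remains to add up $|q|$ over these other steps. Old vectors give $O(\eta^2MN)$. Exceptional vectors and block $m+1$ give $O_\tau(N)$. By (ii), the remaining selections from block $m-1$ give $O_\tau(\eta MN)$, all in round $0$. Since a selected value differs from its coefficient by $O(M^{-2})$, (5.3) and (5.4) follow.

*The third step: the later rounds.* Suppose that this block has had $i\ge N$ selections. By (iii) and (5.3), lemma 3.2 applies with $i_0=N$ and $\delta=O_\tau(\eta)$. After round $0$ we have $q_i\le S_i+O_\tau(\eta)$, so the coefficients and values for $i\le3N$ are bounded by an absolute constant. Since $F_m$ has mean zero, (5.1) and the lemma give
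$$\max_jV_m(j)=2\langle x,d_m\rangle+O_\tau(\eta)+O\big((3/4)^{i/N}\big).\tag{5.6}$$
In particular, all values in the block lie between $-O_\tau(\eta)$ and $O(1)$.

When $P_m$ reaches $1/4$, we have $S_i\asymp\tau M$, while the $y_i(j)$ are bounded. So every $j$ has been selected since round $0$. From then on, (5.4) allows us to apply lemma 3.2 again with $\delta=O(\eta)$. Its geometric term is $o(1)$ by the time stage $m$ begins. Hence, in stage $n>n_0$ and while block $n$ is working, (4.2) gives
$$\max_jV_n(j)=2\langle x,d_n\rangle+O(\eta)=1+\big(A\tau+O(\tau^2)\big)(1-P_n)+O(\eta).\tag{5.7}$$
We used here that $P_{n+1}=o(1)$ during this time. Also $\min_jV_n(j)\ge-\eta$.

For block $n+1$ we claim that, in stage $n$,
$$\max_jV_{n+1}(j)\ge1+\tau/3\qquad\text{when }i\ge N.\tag{5.8}$$
Since $P_{n+1}<1/2$ and $A\ge20$, (4.2) gives $2\langle x,d_{n+1}\rangle\ge1+8\tau$. So (5.8) follows from (5.6) for $i\ge RN$, with $R$ depending only on $\tau$.

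For $N\le i\le RN$ we use $Y_i\ge S_i-S_{i-N}$. By (iii), every final segment of $q_0,\dots,q_{N-1}$ has mean at least $1+(1-b)/2-O_\tau(\eta)$. By induction on $i$, the later $Y_i$ and $q_i$ have the same lower bound, the error growing by a factor $O(e^R)$. This proves (5.8).

*The fourth step: passing from block $n$ to block $n+1$.* Let $N:=N_{n+1}$, and suppose that block $n+1$ has had $i<N$ selections. For a $j$ not yet selected, (4.4), (5.1) and (5.2) give
$$V_{n+1}(j)=1-(1-P_n)\big(\tfrac12+O(\tau)\big)-P_nbj/N+S_i+O(\eta).\tag{5.9}$$
Comparing this for $i=0$ with (5.7), we see that the first selection from block $n+1$ requires $P_n\ge1-O(\eta)$.

By (ii), (iii) and $b\le1-\tau$, we have $S_i\ge P_nbi/N$. Some $j\le i+1$ has not been selected. Hence
$$\max_jV_{n+1}(j)\ge1-(1-P_n)\big(\tfrac12+O(\tau)\big)-O(\eta).$$
Comparing with (5.7) again, we see that a selection from block $n$ requires $P_n\le1+O(\eta)$. One step changes $P_n$ by $o(1)$. These two comparisons determine $C_1$. They are not needed for $n=n_0$, where $P_n=1$.

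Once $P_n=1+O(\eta)$, (5.9) becomes
$$V_{n+1}(j)=1-bj/N+S_i+O(\eta)\ge S_i+\tau-O(\eta).$$
By (5.3), a vector already selected has value between $-O_\tau(\eta)$ and $S_i+O_\tau(\eta)$. So there is no repetition in round $0$, and each $j_i$ is within $O(\eta N)$ of the least unselected index. This gives $j_i=i+O(\eta N)$ and $q_i=1-bi/N+S_i+O(\eta)$. The bounds in (iii) follow from this recursion.

After the first $N$ selections from block $n+1$, we have $\max_jV_n(j)=1+O(\eta)$ by (5.7). As $P_{n+1}$ grows, $\langle x,d_n\rangle$ decreases by $O(\tau)$. So (5.1) and (5.2) give $|V_n(j)|\le1+O(\eta)$ from then on. By (5.8), block $n$ is not selected again. This proves (ii).

We have also shown that, throughout the stage, some value in block $n$ or $n+1$ is at least $1-O(\eta)$. This gives the lower bound in (i).

*The fifth step: the exceptional vectors.* We describe block $n>n_0$ at the end of stage $n$. Let $N:=N_n$, and let $I$ be the number of selections it has had. By (5.1) and (5.7),
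$$\|F_n\|_\infty\le\tfrac12+O(\eta).\tag{5.10}$$
In particular, $\zeta_{n+2}$ satisfies (4.1).

Each selection increases $S_i$ by at least $1/(2N)$. By (5.3), an index $j'$ cannot be selected if its last selection came more than $D$ places after the last selection of some other $j$. Here $D=O(N\sum\delta_l)$, the sum being over the rounds involved.

It follows that two consecutive selections $i<i'$ of the same $j$ satisfy
$$|i'-i-N|\le D+1.$$
Indeed, every index must occur at a place in $[i-D,i')$, and no index can occur twice in $(i+D,i')$.

Using the full sum (5.4), we first find that all these gaps lie between $N/2$ and $2N$. So for each gap only $O(1)$ neighboring rounds are involved in $D$. Adding the errors and using (iii), we see that every selection $i$ of $j$ satisfies $i\equiv j\pmod N$ up to $O_\tau(\eta)N$. Also, the last selection of $j$ is at most $N+O_\tau(\eta)N$ places before $I$.

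By (5.7), the last $2N$ coefficients are $1+O(\eta)$. Writing $\{\cdot\}$ for the fractional part, we conclude that
$$F_n(j)=\{(I-j)/N\}-\tfrac12+O_\tau(\eta),$$
unless $j$ is within $O_\tau(\eta)N$ of $I$ modulo $N$.

We declare exceptional all indices in those of the $K$ intervals which contain such a $j$. There are $O_\tau(\eta)N$ of them. At every other index, $F_n(j)=\zeta_{n+2}(j)+O_\tau(\eta)$.

*The sixth step: the other recent vectors.* Let $m\le n-1$ be recent, with $m>n_0$. By (i), exceptional selections contribute $O_\tau(\eta)$ to the other entries in (5.2). So, by the fifth step, for nonexceptional $j$,
$$|F_m(j)|\le|1-P_{m+2}|\,\lambda_m/2+O_\tau(\eta).$$
For recent $m\le n_0$ we have $\|F_m\|_\infty=O(\eta)$. Since $\|x-x_n\|=O(\tau a_n)$, (4.2), (4.3) and (5.1) give the following bounds at nonexceptional indices.

- If $|m-n|\ge3$ or $m\le n_0$, then $F_m(j)=O_\tau(\eta)$, and $|V_m(j)|\le1-\varepsilon+O(\tau)$.
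- If $|m-n|=2$, then $|F_m(j)|\le1/4+O(\tau)$, and $|V_m(j)|\le3/4+O(\tau)$.
- If $m=n-1$, then $P_n\ge1/2-o(1)$ gives $|V_m(j)|\le\lambda_{n-1}(1-A\tau/4+O(\tau^2))\le1-3\tau$.

None of these vectors can be selected.

An exceptional vector has value $O(1)$, by (5.1) and (5.2) applied now and at its last selection. Just after a selection its value is $o(1)$. In the rest of the stage, $P_{m+2}$ changes by at most $1/2+O(\eta)$, and $\langle x,d_m\rangle$ changes by $O(\tau)$. Its absolute value therefore stays below $1/2+O(\tau)$, and it is not selected again. This proves (i).

*The seventh step: the distance from the path.* We prove (iv) for stages $n$ and $n+1$ together, where $n$ is even. We now rescale so that $a_n=1$, and write $\lambda:=\lambda_n\asymp(MN_n)^{-1/2}$. Put
$$\bar x:=x_{n-1}-\sum_{m=n}^{n+2}P_m\Delta_m,\qquad E:=\Pi(f_t-\bar x),$$
where $\Pi$ deletes the components in $\Phi_m$ for $m\ge n$. The deleted components have entries $O(\lambda)$, and hence norm $o(1)$. By (ii),
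$$\|f_t-x-E\|=O(\tau\eta)+o(1).\tag{5.11}$$
This also holds at time $t_{n+2}$ with the $x$ of stage $n+2$.

Let $E_0$ be the value of $E$ at time $t_n$, so that $\|E_0\|\le\eta$. We have $\|f_{t_n}\|_*=(1+O(\tau))\lambda$. For $n>n_0$ this follows from (5.7), because the next step selects block $n$. For $n=n_0$ it follows from (5.9) and the sixth step, because $f$ is orthogonal to the old vectors. Lemma 4.2 now shows that
$$\|\xi_{n+1}-E_0/8\|=o(1).$$
We follow $\|E\|^2$ and $\langle E,E_0\rangle$ through the three kinds of steps.

An old vector $e$ is orthogonal to $\bar x$ and to the deleted spaces. Selecting it decreases $\|E\|^2$ by exactly $q^2$. It changes $\langle E,E_0\rangle$ by at most $|q|\,\|f_{t_n}\|_*\le2q^2$.

A recent exceptional vector, when selected, has inner products $O(\lambda)$ with $E$ and $E_0$. There are $O_\tau(N_n)$ such steps, so their total effect on both quantities is $o(1)$.

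A selection from a working block $m$ subtracts from $E$ the vector
$$q\,\xi_m/Q_m+q\Big(N_m^{-1/2}w_{m,j}+\Pi\big(v_m+N_m^{-1/2}r_{m,j}\big)\Big).$$
The vector in large parentheses has inner products $o(\lambda)$ with $E$ and $E_0$. This follows from (4.9) for its first term, and from the norm of its second term. The coefficients of these steps add up to $O(1/\lambda)$. The squared norms of the subtracted vectors add up to $o(1)$. Thus, up to $o(1)$, only the terms linear in $\xi_{n+1}$ matter, since $\xi_n=\xi_{n+2}=0$.

Let $P:=P_{n+1}$, which increases in steps of size $o(1)$. Let $Z$ be the sum of the squares of the old coefficients since time $t_n$. We have shown that
$$\langle E,E_0\rangle\ge(1-P/8)\|E_0\|^2-2Z-o(1),$$
and therefore
$$\begin{aligned}
\|E\|^2&\le\|E_0\|^2-Z-\frac14\int_0^P\big((1-s/8)\|E_0\|^2-2Z\big)\,ds+o(1)\\
&=(1-P/8)^2\|E_0\|^2-(1-P/2)Z+o(1).
\end{aligned}$$
Since $P\le1+O(\eta)$, this gives $\|E\|\le\eta+o(1)$ and $Z\le(2+O(\eta))\eta^2+o(1)$. At time $t_{n+2}$ we have $P=1+O(\eta)$, so (5.11) gives
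$$\|f_{t_{n+2}}-x(t_{n+2})\|\le\big(7/8+O(\tau)\big)\eta+o(1)\le\eta a_{n+2}.$$
Together with (5.11), these estimates prove (iv). They also show that the controls $\xi_m$ satisfy (4.1). At time $0$, (iv) holds because $\|\sigma_{n_0+1}\|=o(a_{n_0})$. The induction is complete.

*Conclusion.* We return to the original scale. By (i) and (1.1), each stage is finite. For $n>n_0$, block $n$ has been selected more than $N_n$ times by time $t_n$. So for $t_n\le t\le t_{n+1}$, (iv) gives
$$\|f_t\|\ge a_n/2\ge cN_n^{-\theta/(2\beta)}\ge c\,t^{-\alpha},$$
with $c>0$ independent of $t$. Decreasing $c$ covers the finitely many earlier times. This proves the lower estimate for $\alpha_*<\alpha<1/2$, and hence for all $\alpha>\alpha_*$. Since the $\alpha_k$ are nonincreasing and at least $\alpha_*$ by [7], they tend to $\alpha_*$. $\square$
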